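# The Price of Coarse Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a buyer loses by using a procurement mechanism that has a coarse beliefs equilibrium in the sense of Feffer (2024). A fixed number of sellers draw their types independently from a distribution that nobody knows. Each seller learns $k$ moments of it, selected deterministically by his type. I compare the buyer's payoff under the best mechanism and equilibrium with her optimal payoff when the distribution is common knowledge. For every fixed $k\ge2$, I find the worst-case ratio in three settings. If only fixed costs are private and the distribution is regular, the ratio can be made arbitrarily close to one. If the distribution of fixed costs is arbitrary, possibly with atoms, the ratio has order $1/\sqrt{\log H}$, where $H$ bounds the largest possible surplus relative to the optimal payoff. If marginal costs are also private, in a model with a quadratic value of quality, the ratio is $1/\log H$ up to a power of $\log\log H$. The last rate is available without any learning. The first two are unavailable if all types learn the same moments.

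## 1 Introduction

What does a designer give up when she asks little of her participants' beliefs? If participants know the type distribution, she need not know it herself. She can ask them, compare their answers, and run the optimal mechanism. If they know nothing, this route is closed. Firms bidding for a public contract are usually somewhere in between. They can commission research on a few features of their industry, but cannot learn everything about it.

Feffer (2024) proposes a solution concept for this situation. Each agent, after observing his type, learns finitely many moments of the type distribution. In a *coarse beliefs equilibrium* (CBE), his action is optimal at every distribution consistent with what he has learned. Feffer shows that a regular two-seller first-score auction either has such an equilibrium with two moments or has none. This identifies which scoring auctions are simple to play. It leaves open whether a buyer should insist on this form of simplicity, since that depends on how well she can do under it.

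I study this question in a version of Feffer's procurement model. The buyer may use any mechanism, but she does not know the type distribution, and each seller may learn only $k$ moments. Her *guarantee* is the largest fraction of her full-information optimal payoff that she can secure at every distribution in a given class. She selects the equilibrium, and participation constraints hold at the interim stage. As in Feffer's definition, each type chooses his moments all at once and without randomizing.

**Results.** Normalize the largest possible surplus to one. In the last two rows below, the distribution is unrestricted except that the optimal payoff is at least $1/H$. In particular, it may have atoms. The last row uses a quadratic value of quality. For a fixed number of sellers and any fixed $k\ge2$, the guarantees are as follows.

| Private information | Moments independent of type | Moments chosen by type |
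|---|---|---|
| Fixed cost, regular distribution | less than $1$ | $1$ (as a supremum) |
| Fixed cost, any distribution | $\Theta(1/\log H)$ | $\Theta(1/\sqrt{\log H})$ |
| Fixed and marginal cost | $(\log H)^{-1+o(1)}$ | $(\log H)^{-1+o(1)}$ |

The right column is Theorem 1. Its first row says that coarse beliefs can be essentially free. A nearly optimal reserve price can be enforced although no participant needs to know it. The second row says that two moments remain valuable without regularity, and that no larger fixed number improves the rate. These two rows also apply to the standard auction of one object. The third row concerns the multidimensional setting that motivated the solution concept. There, finitely many moments add almost nothing in the worst case, whatever the mechanism.

The left column shows where the gains come from. They require different types to learn different things. Feffer relates his solution concept to Hayek's (1945) account of dispersed knowledge, and the gap between the columns measures what this dispersion is worth.

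**Related literature.** The closest paper is Feffer (2024), from which I take the cost structure and the solution concept. It classifies auction formats and does not bound the buyer's payoff. Che (1993) and Asker and Cantillon (2010) study optimal procurement with a known distribution.

A second literature elicits the distribution from the bidders. Caillaud and Robert (2005) implement the optimal auction when bidders know the whole distribution. Azar, Chen and Micali (2012) and Chen, Li and Li (2017) allow knowledge to be scattered, but take as given who knows what. Here each bidder learns a few numbers, and the design determines which.

A third literature limits the designer's information. Dhangwatnotai, Roughgarden and Yan (2015) obtain constant guarantees for regular distributions with no knowledge of the prior. Bergemann, Heumann and Morris (2025) study procurement without a prior. Carrasco et al. (2018) give a seller a few moments, and Cristi, Russo and Zhang (2026) show that even all power moments do not support a constant guarantee for posted prices. Chen, Li, Li and Lu (2018) show that a designer needs on the order of $\log H$ nonadaptive value or quantile queries for a constant guarantee, and they ask whether bidders could answer the queries. Such results correspond to the left column. They do not cover the right column, because the moments learned by all types together may identify the distribution.

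The proofs borrow several ideas. Unbiased estimation of payments appears in Babaioff, Kleinberg and Slivkins (2015). The second auction below builds on Ronen's (2001) lookahead auction. Placing types at widely separated scales is familiar from Hart and Nisan (2019). Lemma 4 is a relative of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), and its proof resembles the counting argument of Ta-Shma (2015).

## 2 Model

### 2.1 The Designer

A buyer (she) may award one contract to one of $n\ge2$ sellers (he). She values quality $q\in[0,1]$ at
$$V(q)=2+2q-q^2/2 .$$
It is convenient to say that the winner is paid $V(q)$ and that each seller pays a *fee*, which may be negative. The buyer's payoff is then the sum of the fees.

A *mechanism* specifies a message space for each seller and maps message profiles into lotteries over the winner, if any, the quality and the fees. It cannot depend on the type distribution. Everyone is risk neutral.

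### 2.2 Participants

A seller of type $\theta=(m,f)\in\Theta=[1,2]\times[3/2,5/2]$ has cost $mq+f$. Put $a=2-m$ and $s=2-f+a^2/2$. Then
$$V(q)-mq-f=s-\tfrac12(q-a)^2 .$$
So $a$ is his efficient quality and $s\le1$ is the *surplus* he can create. Every pair $(a,s)\in[0,1]\times[0,1/2]$ corresponds to a type. Types are drawn independently from a Borel distribution $g$.

In the *one-dimensional* model, the type space is $\Theta_1=\{1\}\times[3/2,5/2]$, and I identify a type with his surplus $s\in[0,1]$. Every type has efficient quality $1$. Any other quality can be replaced by $1$ and a higher fee without changing incentives. This model is therefore the standard single-object auction with values $s$, and the form of $V$ plays no role in it.

### 2.3 Solution Concept

A *moment* is a map $g\mapsto\int\zeta\,dg$ with $\zeta$ bounded and measurable. In a *$k$-moment strategy*, each type selects $k$ moments and sends a possibly random message that depends measurably on his type and on their values.

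**Definition 1.** A profile of $k$-moment strategies is a **$k$-moment CBE** on a class $\mathcal G$ of distributions if, at every $g\in\mathcal G$, every type of every seller plays a best response and has a finite, nonnegative expected payoff.

Apart from the participation constraint, this is the common-prior formulation in Theorem 3 of Feffer (2024). A seller who follows such a strategy does as well as if he knew $g$. His message is thus optimal under any belief consistent with his information, and no other research could help him. Mechanisms and strategies may be asymmetric and discontinuous.

Let $\Pi(g)$ be the buyer's expected equilibrium payoff. Let $\mathrm{OPT}(g)$ be the supremum of her payoff over Bayesian incentive compatible, interim individually rational mechanisms designed for $g$.

**Definition 2.** The **guarantee** $\rho_k(\mathcal G)$ is the supremum of $\inf_{g\in\mathcal G}\Pi(g)/\mathrm{OPT}(g)$ over all mechanisms and their $k$-moment CBE on $\mathcal G$.

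I consider three classes.

- $\mathcal R$ contains the *regular* distributions on $\Theta_1$. The surplus has a distribution function $F$ whose density is positive on an interval and zero elsewhere, and $\phi(s)=s-(1-F(s))/F'(s)$ is nondecreasing on that interval.
- $\mathcal G_1(H)$ contains all distributions on $\Theta_1$ with $\mathrm{OPT}(g)\ge1/H$.
- $\mathcal G_2(H)$ contains all distributions on $\Theta$ with $\mathrm{OPT}(g)\ge1/H$.

## 3 Characterization

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$ and $k\ge2$, and for all $H$ sufficiently large given $n$ and $k$.*

*(a)* $\rho_k(\mathcal R)=1$.

*(b)* $\displaystyle \frac{c}{\sqrt{\log H}}\le\rho_2(\mathcal G_1(H))\le\rho_k(\mathcal G_1(H))\le C\sqrt{\frac{nk}{\log H}}$.

*(c)* $\displaystyle \frac{c}{\log H}\le\rho_0(\mathcal G_2(H))\le\rho_k(\mathcal G_2(H))\le C\,\frac{(nk)^2(\log\log H)^3}{\log H}$.

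The theorem combines Propositions 1–4. Sections 3.1–3.3 treat its three parts, and Section 3.4 considers moments that do not vary with the type. All proofs are in the appendix.

### 3.1 Regular Distributions

With a regular distribution, the optimal mechanism is a second-price auction whose reserve maximizes $R(v)=v(1-F(v))$. The function $R$ is single-peaked, so a seller can tell from its slope at his own surplus which side of the reserve he is on. The difficulty is charging the reserve. Typically no seller is near it, and so nobody learns what it is. The following auction charges an unbiased estimate.

**Definition 3.** In the **quote auction**, each seller either enters with a bid, or abstains and submits a label and a quote.

1. If several sellers enter, the highest bidder wins and pays the second-highest bid.
2. If one seller enters, he wins and pays the quote of the abstainer with the highest label.
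3. Abstainers neither win nor pay.

The winner supplies quality $1$, and ties are broken by index.

Fix $\varepsilon>0$. Let $v_l=(1+\varepsilon)^l$ for $l\in\mathbb Z$, and let $G=F^{n-1}$. A seller with $s\in[v_l,v_{l+1})$ learns $F(v_l)$ and $F(v_{l+1})$. If $R(v_{l+1})\le R(v_l)$, he enters and bids $s$. Otherwise he abstains with label $l$ and quote
$$Q_l=\frac{v_{l+1}G(v_{l+1})-v_lG(v_l)}{G(v_{l+1})-G(v_l)},\tag{1}$$
taken to be zero if the denominator vanishes. The type $s=0$ abstains.

**Proposition 1.** *These strategies form a 2-moment CBE of the quote auction on $\mathcal R$, and $\Pi(g)\ge\mathrm{OPT}(g)/(1+\varepsilon)$ for every $g\in\mathcal R$.*

The denominator in (1) is the probability that the strongest rival lies in cell $l$. Averaging the quotes therefore produces a telescoping sum, which stops at the entry threshold.

### 3.2 Arbitrary Fixed Costs

Without regularity, the local slope of $R$ no longer locates a good reserve. I instead draw the reserve at random, from the distribution of surplus above the second-highest bid, weighted by size. Define
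$$M_1(t)=\mathbb E[s\,\mathbf 1_{s>t}],\qquad M_2(t)=\mathbb E[s^2\,\mathbf 1_{s>t}].$$
Suppose the two highest surpluses are $v>w$. The stronger seller then wins with probability $1-M_1(v)/M_1(w)$ and pays $(M_2(w)-M_2(v))/M_1(w)$ in expectation. Both numbers can be computed if each seller learns $M_1$ and $M_2$ at his own surplus.

The winner might want to misreport these moments. However, every honest report describes a tangent line to the same convex function, so sellers with different information can check one another.

**Definition 4.** In the **tangent auction**, seller $i$ submits a bid $v_i\in[0,1]$ and numbers $0\le d_i\le b_i\le1$. These define a line $\ell_i(t)=d_i-tb_i$. Seller $j$ *exposes* $i$ if $\ell_i(v_j)>\ell_j(v_j)$.

1. An exposed seller with $b_i>0$ pays a fine of $1/b_i$.
2. With probability $1/2$, a second-price auction is run on the bids.
3. Otherwise, let $i$ and $j$ be the highest and second-highest bidders. If $v_i>v_j$, $b_i<b_j$ and $j$ does not expose $i$, then $i$ pays $(d_j-d_i)/b_j$ and wins with probability $1-b_i/b_j$. If not, nobody wins.

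The winner supplies quality $1$, and ties are broken by index.

**Proposition 2.** *Reporting $(s,M_1(s),M_2(s))$ is a 2-moment CBE of the tangent auction on the class of all distributions on $\Theta_1$. No fines are paid in equilibrium. For every $H\ge1$ and $g\in\mathcal G_1(H)$,*
$$\Pi(g)\ge\frac{\mathrm{OPT}(g)}{16+8\sqrt{\ln(2H)}} .$$

The auction does not depend on $H$. No mechanism improves on its rate.

**Proposition 3.** *For $k\ge1$ and $H$ sufficiently large given $n$ and $k$, $\rho_k(\mathcal G_1(H))\le C\sqrt{nk/\log H}$.*

The probability of winning increases with surplus, so it must be nearly flat over some long range of types. Mass in this range can be concentrated on a few points without changing what the types at its two ends learn. The types at those points may notice the change. The buyer cannot profit from it, because their winning probabilities are trapped between those of the two end types.

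### 3.3 Two-Dimensional Types

**Proposition 4.** *For $H\ge1$, a second-score auction with a random reserve guarantees $1/(4\lceil\log_2 2H\rceil)$ on $\mathcal G_2(H)$ in dominant strategies. For $k\ge1$ and $H$ sufficiently large given $n$ and $k$,*
$$\rho_k(\mathcal G_2(H))\le C\,\frac{(nk)^2(\log\log H)^3}{\log H}.$$

A seller with surplus $s$ is tempted by contracts meant for weaker types only when their quality is within about $\sqrt s$ of his efficient quality. Types can therefore be arranged in a tree of depth $L$, in which each type may want to imitate his descendants. An informed buyer can set a different reserve on each branch. To exploit a particular type, she needs the probability of winning to jump at that type's position on the branch.

With coarse beliefs, such a jump must be supported by types above and below it. The proof makes the branching of the tree random. The masses along a branch then have such unpredictable magnitudes that a type's moments reveal only $O((nk)^2\log L)$ of them, on average. This limits how far the jumps can be moved toward the profitable types.

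### 3.4 The Role of Dispersed Learning

Say that learning is *type-independent* if each seller selects the same $k$ moments at all of his types. Different sellers may still select different moments.

**Proposition 5.** *Fix $n\ge2$ and $k\ge1$. With type-independent learning, the guarantee on $\mathcal R$ is strictly less than $1$. For sufficiently large $H$, the guarantee on $\mathcal G_1(H)$ is at most $Cnk/\log H$.*

The auction in Proposition 4 also works on $\mathcal G_1(H)$, so the second bound has the right order in $H$. In both one-dimensional settings, two moments chosen by type outperform any fixed number of type-independent moments, provided in the second setting that $H$ is large.

## 4 Discussion

**Randomized research.** The impossibility results above use the requirement that a type's choice of moments is deterministic. Suppose instead that a lottery, independent of $g$ and of the types, is drawn first. Each seller observes some part of it and may condition his moments and his message on that part. I do not know the exact rates in this model, but the loss remains unbounded.

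**Proposition 6.** *With randomized research, $k\ge1$ and $H$ sufficiently large given $n$ and $k$, the guarantee on $\mathcal G_1(H)$ is at most $C(nk/\log H)^{1/5}$.*

**Equilibrium selection and participation.** The positive results concern one equilibrium. The quote auction has others, since abstainers are indifferent among quotes. The buyer can discourage false quotes by computing them from reported moments and fining sellers in the same cell who disagree. This preserves the equilibrium but does not make it unique. A quote may also exceed the winner's surplus, so participation is guaranteed only in expectation. The impossibility results allow the buyer both freedoms.

**Remaining questions.** The distributions used to prove Propositions 3 and 4 have finite support. Feffer's general model allows all distributions, while his scoring-auction results assume positive densities. I have not proved the same rates under that restriction. The bounds also do not cover the nonlinear statistics, based on resampling groups of firms, that he suggests for larger auctions. The case $k=1$, the exact dependence on $k$, and the need for the $\log\log H$ factor remain open.

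## References

Asker, J. and E. Cantillon (2010). Procurement when price and quality matter. *RAND Journal of Economics* 41.

Azar, P., J. Chen and S. Micali (2012). Crowdsourced Bayesian auctions. *Proceedings of ITCS*.

Babaioff, M., R. Kleinberg and A. Slivkins (2015). Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62.

Bergemann, D., T. Heumann and S. Morris (2025). Procurement without priors: A simple mechanism and its notable performance. arXiv:2512.09129.

Caillaud, B. and J. Robert (2005). Implementation of the revenue-maximizing auction by an ignorant seller. *Review of Economic Design* 9.

Carrasco, V., V. Farinha Luz, N. Kos, M. Messner, P. Monteiro and H. Moreira (2018). Optimal selling mechanisms under moment conditions. *Journal of Economic Theory* 177.

Che, Y.-K. (1993). Design competition through multidimensional auctions. *RAND Journal of Economics* 24.

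Chen, J., B. Li and Y. Li (2017). Information elicitation for Bayesian auctions. arXiv:1702.01416.

Chen, J., B. Li, Y. Li and P. Lu (2018). Bayesian auctions with efficient queries. arXiv:1804.07451.

Cristi, A., M. Russo and J. Zhang (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

Dhangwatnotai, P., T. Roughgarden and Q. Yan (2015). Revenue maximization with a single sample. *Games and Economic Behavior* 91.

Feffer, J. (2024). Scoring auctions with coarse beliefs. arXiv:2410.06150.

Hart, S. and N. Nisan (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory* 183.

Hayek, F. A. (1945). The use of knowledge in society. *American Economic Review* 35.

Monteiro, P. K. and B. F. Svaiter (2010). Optimal auction with a general distribution: Virtual valuation without densities. *Journal of Mathematical Economics* 46.

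Mulmuley, K., U. Vazirani and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Ronen, A. (2001). On approximating optimal auctions. *Proceedings of EC*.

Ta-Shma, N. (2015). A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*.

## A Proofs from Section 3.1

I use the following facts about the one-dimensional model (Myerson, 1981; see Monteiro and Svaiter, 2010, for general distributions). The optimum is attained by a dominant-strategy, ex post individually rational auction. For regular $F$, an incentive compatible and individually rational mechanism with allocation rule $x$ earns at most $\mathbb E\sum_ix_i\phi(s_i)$. Equality holds for a second-price auction with a reserve, and $\mathrm{OPT}=\mathbb E\max\{0,\phi(s_1),\dots,\phi(s_n)\}$.

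**Proof of Proposition 1.** On the support, $R'=-F'\phi$. Below it $R(v)=v$, and above it $R=0$. Hence there is an optimal reserve $r^*>0$ such that $R$ is strictly increasing up to $r^*$ and nonincreasing afterward. Cells with $v_{l+1}\le r^*$ abstain, and cells with $v_l\ge r^*$ enter. At most one cell remains. So the entrants are the types $s\ge r$, for a grid point $r$ satisfying
$$r/(1+\varepsilon)<r^*<(1+\varepsilon)r .$$

Consider an abstaining cell on which the denominator in (1) vanishes. Since the support is an interval, $F$ equals $0$ at both ends of the cell or $1$ at both ends. In the second case the cell would enter. So the numerator vanishes too. It follows that the expected quote a seller faces, counted on the event that all his rivals abstain, is
$$\sum_{l:\,v_l<r}\big(v_{l+1}G(v_{l+1})-v_lG(v_l)\big)=rG(r).$$

Let $Y$ be the highest rival surplus. Entering with bid $b$ yields
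$$(s-r)G(r)+\mathbb E\big[(s-Y)\mathbf 1_{r\le Y<b}\big].$$
If $s\ge r$, this is maximized at $b=s$, where it is nonnegative. If $s<r$, it is never positive. Abstaining yields zero, so the strategies form a CBE. The buyer's payoff equals the revenue $\Pi_r$ of a second-price auction with reserve $r$.

If $r\le r^*$, every sale made under $r^*$ is also made under $r$, at no less than $1/(1+\varepsilon)$ times the price. If $r>r^*$, then
$$R(r^*)\le(1+\varepsilon)R\big(r/(1+\varepsilon)\big)<(1+\varepsilon)R(r),$$
where the second inequality holds because the cell just below $r$ abstains. Therefore
$$\mathrm{OPT}-\Pi_r=\int_{r^*}^r\phi\,dF^n\le nG(r)\big(R(r^*)-R(r)\big)\le\varepsilon\, nG(r)R(r)\le\varepsilon\,\Pi_r .$$
The last step holds because $nG(r)R(r)$ is the revenue from the event that exactly one seller exceeds $r$. ∎

## B Proofs from Section 3.2

**Proof of Proposition 2.** *Incentives.* Let $s'$ be a draw from $g$, and define the convex function
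$$\Gamma(t)=M_2(t)-tM_1(t)=\mathbb E[s'(s'-t)_+].$$
The honest line of type $s$ is $\mathbb E[s'(s'-t)\mathbf 1_{s'>s}]$. It lies below $\Gamma$ and touches it at $t=s$. So honest sellers never expose one another.

Suppose type $s$ deviates to $(v,b,d)$, with line $\ell$. The function $h=\ell-\Gamma$ is continuous and concave, and $h(1)=d-b\le0$. A rival exposes him exactly when the rival's surplus is in $I=\{t:h(t)>0\}$. If $b>0$, his expected fine is thus at least $g(I)/b$.

He cannot gain in the second-price stage. For the other stage, condition on the highest rival surplus $w$. Honesty yields
$$u^*(w)=\mathbb E[s'(s-s')\mathbf 1_{w<s'\le s}]/M_1(w)\ge0,$$
read as zero if $M_1(w)=0$. The deviation yields zero unless $v>w$, $b<M_1(w)$ and $h(w)\le0$. When these conditions hold, it yields
$$\frac{\ell(s)-M_2(w)+sM_1(w)}{M_1(w)} .$$
If $s\le w$, the numerator equals $h(w)+(w-s)(b-M_1(w))\le0$. If $s>w$, the payoff equals $u^*(w)+h(s)/M_1(w)$.

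A gain therefore requires $s>w$ and $h(s)>0$. Then $b\ge d>0$, and $I$ is an interval $(t_0,t_1)$ with $w\le t_0<s<t_1\le1$ and $h(t_0)=h(t_1)=0$. By concavity,
$$h(s)\le h'(t_0+)-h'(t_1-)=\mathbb E[s'\mathbf 1_{s'\in I}]\le g(I).$$
For every $w$ the gain is at most $g(I)/b$, which does not exceed the expected fine.

*Payoff.* Write $\bar F(t)=\mathbb P(s'>t)$ and $R_w=\sup_{t\ge w}t\bar F(t)$. Let $w_i$ be the highest surplus among the rivals of $i$, and let $s_{(2)}$ be the second-highest surplus overall. Ronen's (2001) argument gives
$$\mathrm{OPT}\le\mathbb E s_{(2)}+\sum_i\mathbb E R_{w_i}.\tag{2}$$
Indeed, in a dominant-strategy, ex post individually rational auction, the sellers who are not strictly highest pay at most $s_{(2)}$ in total. Given his rivals' types, the revenue from the types of $i$ above $w_i$ is at most the best posted-price revenue from those types, which is $R_{w_i}$.

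Condition on $w_i=w$, and suppose $M_1(w)>0$. Let $s',s''$ be independent draws and let $Z=\min(s',s'')$. Put
$$D=\mathbb E[Z^2\mathbf 1_{Z>w}]=w^2\bar F(w)^2+\int_w^12t\bar F(t)^2\,dt .$$
In the last stage of the auction, the expected fee of $i$ is
$$\mathbb E[s'^2\mathbf 1_{w<s'\le s''}]/M_1(w)\ge D/(2M_1(w)).$$
Since $D\ge t^2\bar F(t)^2$ for all $t\ge w$, we have $\sqrt D\ge R_w$. Let $\delta=1/(2H)$. Splitting the integral at $\delta$ and applying Cauchy–Schwarz to the upper part gives
$$M_1(w)=w\bar F(w)+\int_w^1\bar F(t)\,dt\le\sqrt D+\delta\bar F(w)+\sqrt{D\ln(1/\delta)} .$$
Set $\kappa=2+\sqrt{\ln(1/\delta)}$. If $\delta\bar F(w)\le R_w$, then $M_1(w)\le\kappa\sqrt D$, and the fee is at least $R_w/(2\kappa)$. So in all cases, including $M_1(w)=0$, it is at least $(R_w-\delta\bar F(w))/(2\kappa)$.

At most one seller is strictly highest, so $\sum_i\mathbb E\bar F(w_i)\le1$. Using (2),
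$$\Pi\ge\frac12\mathbb Es_{(2)}+\frac{\sum_i\mathbb ER_{w_i}-\delta}{4\kappa}\ge\frac{\mathrm{OPT}-\delta}{4\kappa}\ge\frac{\mathrm{OPT}}{8\kappa}.\qquad∎$$

The impossibility proofs share some notation. Let $K=nk$, and let $\theta^0=(1,5/2)$, a type with zero surplus. Given an integer $L\ge2$, call $g$ *sparse* if $g(\{\theta^0\})\ge1-1/(nL)$.

**Lemma 1.** *Fix a $k$-moment CBE, a seller $i$ and a type $\theta$. Let $X$ be his interim probability of winning, and let $\tilde X$ be his probability of winning when every rival has type $\theta^0$. Then $\tilde X$ depends on $g$ only through $K$ moments, and $|X-\tilde X|\le1/L$ at sparse $g$. The expected fee of $\theta^0$ is at most zero.*

**Proof.** The $K$ moments are those selected by $i$ at $\theta$ and by his rivals at $\theta^0$. Some rival has another type with probability at most $1/L$. The last claim is the participation constraint of $\theta^0$. ∎

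**Proof of Proposition 3.** *A family of distributions.* Take $2\le L\le\frac12\log_2H$. Let $v_l=2^{l-L}$ for $1\le l\le L$, and let $\gamma=2^{-L}/(3nL^2)$. For $w\in\mathbb R_+^L$ with $\sum_lw_l\le3L$ and $\max_lw_l\ge1$, let $g_w$ put mass $\gamma w_l/v_l$ on $v_l$ and the rest on $\theta^0$. This distribution is sparse, and its moments are affine in $w$.

Offer a single fee $v_l$ to the sellers in turn. Each is reached with probability at least $1/2$, so
$$\mathrm{OPT}(g_w)\ge\tfrac12n\gamma\max_lw_l .\tag{3}$$
In particular, $g_w\in\mathcal G_1(H)$ for large $H$.

Fix a CBE. Let $X_l(w)$ be the interim winning probability of $v_l$, averaged over sellers, and put $X_0=0$. Incentive compatibility makes $X_l$ nondecreasing in $l$. The downward constraints and participation give type $v_l$ an average utility of at least $\sum_{1\le j<l}(v_{j+1}-v_j)X_j$. His average fee is therefore at most $\sum_{j\le l}v_j(X_j-X_{j-1})$. Thus
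$$\Pi(g_w)\le n\gamma\sum_lw_lr_l(w),\qquad r_l(w)=\sum_{j\le l}2^{j-l}\big(X_j(w)-X_{j-1}(w)\big).\tag{4}$$
Here $r_l\ge0$ and $\sum_lr_l\le2$.

*A hidden concentration of mass.* Let $W=\lfloor\sqrt{\log_2H/(4K)}\rfloor$, $J=KW$ and $L=2JW$. Divide the indices into $W$ consecutive blocks of length $2J$. At $\mathbf 1=(1,\dots,1)$, some block $(l',l'']$ satisfies $X_{l''}(\mathbf 1)-X_{l'}(\mathbf 1)\le1/W$.

Change only the $J$ coordinates in the upper half of this block. Require their sum to remain $J$, and preserve every seller's moments at the types $\theta^0$, $v_{l''}$ and, if $l'>0$, $v_{l'}$. These are at most $3K+1$ linear equations with a nonnegative solution. They therefore have a nonnegative solution with at most $3K+1$ nonzero coordinates. The resulting $w$ has $\mu:=\max_lw_l\ge J/(4K)=W/4$.

By Lemma 1, $X_{l''}(w)-X_{l'}(w)\le1/W+4/L$. So the sum of $r_l(w)$ over the upper half of the block is at most $2/W+8/L+2^{-J}$. Every other coordinate of $w$ equals one. By (3) and (4),
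$$\frac{\Pi(g_w)}{\mathrm{OPT}(g_w)}\le\frac{2+\mu(2/W+8/L+2^{-J})}{\mu/2}\le\frac{30}{W}.\qquad∎$$

## C Proofs from Section 3.3

I first prove the positive part of Proposition 4. Run a second-price auction in fees and let the winner choose the quality. This is a second-score auction, and bidding $s$ is dominant. Draw the reserve uniformly from $\{2^{-1},\dots,2^{-L}\}$, where $L=\lceil\log_22H\rceil$. Whenever the highest surplus $s_{(1)}$ is at least $1/(2H)$, one of these reserves lies in $[s_{(1)}/2,s_{(1)}]$. Since $\mathrm{OPT}\le\mathbb E(s_{(1)})_+$, the buyer earns at least $(\mathrm{OPT}-1/(2H))/(2L)\ge\mathrm{OPT}/(4L)$.

The rest of this appendix proves the upper bound. It constructs a random distribution at which every CBE does badly on average.

**The tree.** Let $L\ge K$ be a large integer, and set
$$\Lambda=L^3,\qquad\varepsilon=1/\Lambda,\qquad\bar b=\lceil\log_2L\rceil,\qquad N=\Lambda^{\bar b},\qquad\lambda=\varepsilon/(2N).$$
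A *node* of depth $j\in\{1,\dots,L\}$ is a word $u=(c_1,\dots,c_j)\in\{0,\dots,N-1\}^j$. Its ancestors are its proper prefixes. Identify it with the type
$$s_u=\lambda^{2j},\qquad a_u=2\sum_{t\le j}c_t\lambda^t .$$
Since $2(N-1)\lambda/(1-\lambda)\le\varepsilon$, these types lie in $\Theta$ and have two properties.

- **(T1)** If $u'$ descends from $u$, then $|a_u-a_{u'}|\le\varepsilon\sqrt{s_u}$ and $s_{u'}\le\varepsilon s_u$.
- **(T2)** If $u\ne u'$ and neither descends from the other, then $|a_u-a_{u'}|\ge\sqrt{s_u}$.

For (T2), two words that first differ in position $t$ have qualities at least $(2-\varepsilon)\lambda^t$ apart.

**The random distribution.** Draw $b_1,\dots,b_L$ independently with $\mathbb P(b_j=t)=2^{-t-1}$ for $t\ge0$, and condition on all of them being at most $\bar b$. This event has probability at least $1/2$. For each $j$, independently draw a uniformly random set $A_j\subset\{0,\dots,N-1\}$ of size $\Lambda^{b_j}$. The nodes in $A_1\times\dots\times A_j$ are *active*. Their number is $1/\omega_j$, where
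$$\omega_j=\Lambda^{-(b_1+\dots+b_j)} .$$

Independently for every node, let $\xi_u=I_u+Z_u/L$. Here $I_u$ is Bernoulli with mean $1/L$, and $Z_u$ is an independent uniform draw from $[1,2]$. Then $1/L\le\xi_u\le2$ and $\mathbb E\xi_u=5/(2L)$.

Put $\gamma=\lambda^{2L}/(2nL^2)$. The distribution $g$ assigns mass $\gamma\omega_j\xi_u/s_u$ to each active node $u$ of depth $j$, and the rest to $\theta^0$. It is sparse.

For the analysis, also draw a *path* $u_1,\dots,u_L$ by choosing each letter $c_j$ uniformly from $A_j$. Given $b$, the letters are independent and uniform on $\{0,\dots,N-1\}$. The path is therefore independent of $b$.

**Lemma 2.** *Every realization satisfies $\mathrm{OPT}(g)\ge n\gamma/(4L)$, and $\mathbb E\,\mathrm{OPT}(g)\ge n\gamma/8$.*

**Proof.** Let $\mathcal A$ be a set of active nodes, none descending from another. Approach the sellers in turn with the menu that offers quality $a_u$ at fee $s_u/2$ for each $u\in\mathcal A$. By (T2), each type $u\in\mathcal A$ strictly prefers his own offer. Type $\theta^0$ declines, so each seller is reached with probability at least $1/2$. All fees are positive. Hence
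$$\mathrm{OPT}(g)\ge\frac{n\gamma}4\sum_{u\in\mathcal A}\omega_{\mathrm{depth}(u)}\,\xi_u .$$
The active nodes of depth one give the first claim. For the second, take the active nodes with $I_u=1$ that have no ancestor with this property. The sum is then at least the conditional probability that the path contains a node with $I_u=1$. Its expectation is at least $1-(1-1/L)^L\ge1/2$. ∎

Suppose that $H\ge4L/(n\gamma)$, so that every realization belongs to $\mathcal G_2(H)$. Fix a CBE and a seller $i$. At a given $g$, let $\mu_u$ be the interim subprobability distribution of the quality that type $u$ supplies. Let $X_u$ be its total mass, let $P_u$ be his expected fee, and let
$$y_u=\frac1{2s_u}\int(q-a_u)^2\,d\mu_u .$$
His utility is $U_u=s_u(X_u-y_u)-P_u\ge0$. The next lemma shows that a branch behaves like a one-dimensional problem unless quality is badly distorted.

**Lemma 3.** *If $u'$ descends from $u$, then*
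$$X_{u'}\le X_u+\varepsilon(4+y_u+y_{u'}),\qquad P_u/s_u\le X_u-X_{u'}+\varepsilon(3+y_{u'}).$$

**Proof.** Put $\delta=a_u-a_{u'}$. At quality $q$, the surplus of $u$ exceeds that of $u'$ by
$$D(q)=s_u-s_{u'}+\delta(q-a_u)+\tfrac12\delta^2=s_u-s_{u'}+\delta(q-a_{u'})-\tfrac12\delta^2 .$$
The two incentive constraints give $\int D\,d\mu_{u'}\le U_u-U_{u'}\le\int D\,d\mu_u$. By Cauchy–Schwarz, $\int|q-a_u|\,d\mu_u\le\sqrt{s_u}(1+y_u)$, and likewise for $u'$. So (T1) implies
$$X_{u'}-\varepsilon(2+y_{u'})-\tfrac12\varepsilon^2\le\frac{U_u-U_{u'}}{s_u}\le X_u+\varepsilon(1+y_u)+\tfrac12\varepsilon^2 .$$
This gives the first claim. The second follows from $P_u/s_u\le X_u-U_u/s_u$ and $U_{u'}\ge0$. ∎

**What a type can see.** Along the path, write $X_j,P_j,s_j,y_j,\xi_j$ for the values at $u_j$. Let $\mathcal F$ be the information consisting of $b$, the sets $A_j$ and the path.

Fix $p\in\{1,\dots,L\}$. Let $\zeta:\Theta\to\mathbb R^K$ collect the moment functions that Lemma 1 associates with type $u_p$ of seller $i$. Given $\mathcal F$ and the $\xi_u$ off the path, the vector of these moments is a constant plus
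$$\sum_{j=1}^L\xi_j\,\omega_j\alpha_j,\qquad\alpha_j=\gamma\big(\zeta(u_j)-\zeta(\theta^0)\big)/s_j .$$
The vectors $\alpha_j$ depend only on $p$ and the path. Say that $p$ **sees** $j$ unless
$$\omega_j\alpha_j=\sum_{t\ne j}z_t\,\omega_t\alpha_t\quad\text{for some }z\text{ with }\sum_t|z_t|\le K/\Lambda .$$
This relation is $\mathcal F$-measurable. Add two indices $0$ and $L+1$ that see nothing, and set $X_0=1$ and $X_{L+1}=0$.

If $p$ does not see $j$, then
$$\big|\mathbb E[X_p\mid\mathcal F,\xi_j]-\mathbb E[X_p\mid\mathcal F]\big|\le4/L .\tag{5}$$
To verify this, change $\xi_j$ by $\Delta$, where $|\Delta|\le2$. The effect on the moments is the same as that of shifting each other $\xi_t$ by $\Delta z_t$. Because of its uniform component, shifting $\xi_t$ by $d$ moves its law by at most $L|d|$ in total variation. The conditional law of the moments therefore moves by at most $2LK/\Lambda\le2/L$. Lemma 1 now gives (5).

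Let $\sigma$ be the largest number of indices seen by any one $p$. The next two lemmas bound it.

**Lemma 4.** *Fix a nonzero $\beta\in\mathbb R^L$, and let*
$$J(\beta)=\Big\{j:\ |\beta_j|\omega_j>\Lambda^{-1}\max_t|\beta_t|\omega_t\Big\}.$$
*Then $\mathbb E\,(3/2)^{|J(\beta)|}\le2(L+1)^3$.*

**Proof.** Drop the conditioning on $b_j\le\bar b$, at the cost of the factor $2$, and append an independent $b_{L+1}$ with the same geometric law. Let
$$h_j(b)=\log_\Lambda|\beta_j|-(b_1+\dots+b_j),\qquad\tau=\max_jh_j(b)-1,$$
with $\log_\Lambda0=-\infty$. Then $J(\beta)=\{j:h_j(b)>\tau\}$.

For $S\subset J(\beta)$, obtain $b^S$ from $b$ by adding one to $b_{j+1}$ for every $j\in S$. Then
$$\mathbb P(b^S)=2^{-|S|}\,\mathbb P(b),\qquad h_j(b^S)=h_j(b)-|S\cap[1,j)| .$$
The $r$th smallest element of $S$ is the last index $j$ with $h_j(b^S)>\tau-(r-1)$. Indeed, that element satisfies the inequality, while every later index has $h_j(b^S)\le\tau+1-r$.

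Let $t$ be the first maximizer of $h_j(b)$. From $b^S$, $t$ and $|S\cap[1,t)|$ we can recover $\tau$. Knowing $|S|$ as well, we can recover $S$ and then $b$. So each sequence equals $b^S$ for at most $(L+1)^3$ pairs $(b,S)$. Therefore
$$\mathbb E\,(3/2)^{|J(\beta)|}=\sum_b\sum_{S\subset J(\beta)}2^{-|S|}\,\mathbb P(b)=\sum_{b,S}\mathbb P(b^S)\le(L+1)^3.\qquad∎$$

**Lemma 5.** $\mathbb E\sigma=O(K^2\log L)$.

**Proof.** Condition on the path, which leaves the law of $b$ unchanged. Consider every $p$, every index set $T$ for which $(\alpha_t)_{t\in T}$ is a basis of the span of $\alpha_1,\dots,\alpha_L$, and every $t\in T$. Let $\beta^{p,T,t}_j$ be the coefficient of $\alpha_t$ when $\alpha_j$ is written in this basis. There are at most $L^{K+2}$ such sequences, and none depends on $b$. Let $J^*$ be the largest of the numbers $|J(\beta^{p,T,t})|$, or zero if there are none. By Lemma 4,
$$\mathbb E\,(3/2)^{J^*}\le2L^{K+2}(L+1)^3 .$$
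Jensen's inequality gives $\mathbb EJ^*=O(K\log L)$.

Now fix $b$ and $p$. If all $\alpha_j$ vanish, $p$ sees nothing. Otherwise choose the basis $T$ that maximizes the volume spanned by $(\omega_t\alpha_t)_{t\in T}$. Then
$$\omega_j\alpha_j=\sum_{t\in T}z_{jt}\,\omega_t\alpha_t,\qquad z_{jt}=\beta_j^{p,T,t}\omega_j/\omega_t .$$
Cramer's rule gives $|z_{jt}|\le1$, and $z_{tt}=1$. So $J(\beta^{p,T,t})=\{j:|z_{jt}|>1/\Lambda\}$. An index outside all of these at most $K$ sets is not in $T$ and has $\sum_t|z_{jt}|\le K/\Lambda$. It is therefore not seen. Hence $\sigma\le KJ^*$. ∎

**Proof of the upper bound in Proposition 4.** Given $g$, the path passes through each active node of depth $j$ with probability $\omega_j$. So the expected fee collected from seller $i$, averaged over $g$, is at most $\gamma\pi$, where
$$\pi=\mathbb E\sum_{j=1}^L\xi_jP_j/s_j .$$
I show that $\pi=O(K^2\log L/L)$. We may assume $\pi>0$.

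Let $Y=\sum_jy_j$ and $e=\varepsilon(4+Y)$. Since $P_j/s_j\le1-y_j$ and $\xi_j\ge1/L$, we have $0<\pi\le5/2-\mathbb EY/L$. Hence $\mathbb Ee\le5/L^2$.

For each $j$, let $j^-<j<j^+$ be the nearest indices on either side that do not see $j$. They are $\mathcal F$-measurable. Put $D_j=X_{j^-}-X_{j^+}$. Lemma 3 gives
$$P_j/s_j\le D_j+2e,$$
and this also holds when $j^-=0$ or $j^+=L+1$. Because $\xi_j$ is independent of $\mathcal F$, (5) gives
$$\mathbb E[\xi_jD_j]\le\frac5{2L}\Big(\mathbb ED_j+\frac8L\Big).$$
Summing over $j$ and using $\xi_j\le2$,
$$\pi\le\frac5{2L}\Big(\mathbb E\sum_jD_j+8\Big)+\frac{20}L.\tag{6}$$

It remains to bound $\sum_jD_j$. Write
$$\sum_jD_j=\sum_{p=0}^L\nu_p(X_p-X_{p+1}),\qquad\nu_p=\#\{j:j^-\le p<j^+\}.$$
An index counted by $\nu_p$ equals $p$ or $p+1$, or is seen by one of them. Thus $\nu_p\le\min(2\sigma+2,L)$. By Lemma 3, the numbers $X_p-X_{p+1}+e$ are nonnegative, and they sum to $1+(L+1)e$. Therefore
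$$\sum_jD_j\le2\sigma+2+L(L+1)e .$$
The expectation of the right side is at most $2\mathbb E\sigma+10$. By (6) and Lemma 5, $\pi=O(K^2\log L/L)$.

Summing over sellers gives $\mathbb E\Pi(g)=O(n\gamma K^2\log L/L)$. By Lemma 2, the CBE guarantees at most $O(K^2\log L/L)$.

The construction requires $H\ge4L/(n\gamma)=8L^3\lambda^{-2L}$, whose logarithm is $O(L\log^2L)$. So we may take $L=\lfloor c_0\log H/(\log\log H)^2\rfloor$ for a small absolute constant $c_0>0$. This gives the stated bound. ∎

## D Proofs from Section 3.4

**Proof of Proposition 5.** With type-independent learning, the entire allocation rule depends on $g$ only through the same $K$ moments.

*Regular distributions.* For $0\le\kappa\le1/10$, the survival function $(1-v)(1+\kappa v)$ has density at least $9/10$ and satisfies $\phi'\ge1$. Its optimal reserve covers a nondegenerate interval as $\kappa$ varies. Choose $K+1$ of these survival functions $\bar F_j$, with distinct reserves $t_j$. Choose smooth functions $h_j$, supported on disjoint neighborhoods of the $t_j$ in $(0,1)$, with $h_j(t_j)=0$ and $h_j'(t_j)=1$.

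Given any $K$ moments, there is a nonzero combination $h=\sum_jc_jh_j$ with $\int\zeta h'=0$ for each of them. Normalize it so that $c_{j^*}=\max_j|c_j|=1$ for some $j^*$. For small $\delta>0$, depending only on $K$, the survival functions $\bar F_{j^*}\pm\delta h$ are regular and have densities at least $1/2$. They have the same moments. Their revenue curves have slopes $\pm\delta t_{j^*}$ at $t_{j^*}$.

By compactness of the set of coefficients, there is a $\delta'>0$, depending only on $K$, such that $\phi_+\le-\delta'$ and $\phi_-\ge\delta'$ on an interval of length $\delta'$. Consider a profile with all surpluses in this interval, and let $x$ be the probability of an award. It is the same at both distributions. The loss in virtual surplus is at least $\delta'x$ at the first and at least $\delta'(1-x)$ at the second. Losses at other profiles are nonnegative. So at one of the two distributions, $\mathrm{OPT}-\Pi\ge(\delta'/2)^{n+1}$. Since $\mathrm{OPT}\le1$, the guarantee is at most $1-(\delta'/2)^{n+1}$.

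*Arbitrary distributions.* Use the family $g_w$ of Appendix B with $L=\lfloor\frac12\log_2H\rfloor$. Starting from $\mathbf 1$, preserve the $K$ moments and the two sums $\sum_lw_l$ and $\sum_lw_lr_l(\mathbf 1)$. Some nonnegative solution has at most $K+2$ nonzero coordinates, so $\max_lw_l\ge L/(K+2)$.

We have $r_l=X_l-\sum_{j<l}2^{j-l}X_j$, so Lemma 1 gives $|r_l(w)-r_l(\mathbf 1)|\le4/L$. By (4), $\Pi(g_w)\le6n\gamma$. By (3), the ratio is at most $12(K+2)/L$. ∎

## E Proofs from Section 4

**Proof of Proposition 6.** Incentive and participation constraints survive averaging over the research lottery, so (3) and (4) still hold. Take $L=\lfloor\frac12\log_2H\rfloor$, $\alpha=(L/K)^{1/5}$ and $J=\lfloor L/(8\alpha)\rfloor$.

Let $Z\in[1,2]^L$ have independent coordinates with density $2\sin^2(\pi z)$. The square root of this density, extended by zero, is Lipschitz. Squared Hellinger distance is subadditive over products, so shifting $Z$ by a vector $z$ moves its law by $O(\|z\|_2)$ in total variation.

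Independently draw $l$ uniformly from $\{2J+1,\dots,L-2J\}$ and $d$ uniformly from $\{J+1,\dots,2J\}$. Let $w=Z+\alpha e_l$, where $e_l$ is the $l$th unit vector. Then $\mathrm{OPT}(g_w)\ge n\gamma\alpha/2$, while (4) and monotonicity give
$$\Pi(g_w)\le n\gamma\Big(4+\alpha\big[X_{l+d}(w)-X_{l-d}(w)+2^{-J}\big]\Big).$$

Fix a seller, an index $p$ and an outcome of the research lottery. The probability $\tilde X$ for type $v_p$ depends on $w$ only through $Pw$, where $P$ is an orthogonal projection of rank at most $K$. Since $P(Z+\alpha e_l)=P(Z+\alpha Pe_l)$, replacing $w$ by $Z$ changes the expectation of $\tilde X$ by $O(\alpha\|Pe_l\|_2)$. Also $\sum_l\|Pe_l\|_2^2\le K$, so the sum of $\|Pe_l\|_2$ over any $J$ indices is at most $\sqrt{JK}$.

There are at least $LJ/2$ pairs $(l,d)$ and at most $L$ values of $p$. Averaging, and using Lemma 1, replacing $w$ by $Z$ changes $\mathbb EX_{l\pm d}$ by $O(\alpha\sqrt{K/J}+1/L)$. Finally, $Z$ is independent of $l$, so telescoping gives
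$$\mathbb E[X_{l+d}(Z)-X_{l-d}(Z)]\le8J/L .$$
Each of these terms, and $2^{-J}$, is $O(1/\alpha)$. Hence $\mathbb E\Pi(g_w)=O(n\gamma)$, and the guarantee is $O(1/\alpha)$. ∎
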